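# Small Clusters Freeze the Gibbs Sampler: Lower Bounds for Mixtures of Gaussians on Data Drawn from the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the posterior over clusterings of a high-dimensional Gaussian mixture with Dirichlet($\alpha$) weights, on data drawn from the model itself. Over a polynomially wide range of sample sizes, a typical posterior clustering contains a cluster that the data do not support, but that Gibbs and split–merge samplers preserve for a time exponential in its size. No initialization or burn-in makes these samplers explore the posterior. In part of this range, the planted clique conjecture rules out every polynomial-time sampler. For $\alpha\le1$ and large separation, the upper end of the range is sharp. For $\alpha<1$ it lies polynomially above the sample size at which almost all points can be clustered exactly.

## 1. Introduction

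The parameters of a mixture of Gaussians can often be learned in polynomial time (Moitra & Valiant, 2010; Hsu & Kakade, 2013). A Bayesian analysis asks for more, namely samples from the posterior distribution over clusterings, which show how far each cluster can be trusted. The standard tools are the naïve Gibbs sampler (Diebolt & Robert, 1994), its collapsed version, and split–merge samplers (Jain & Neal, 2004).

Tosh and Dasgupta (2014) showed that the collapsed Gibbs sampler can be slow even after all relabellings of a clustering have been identified. Their bounds concern the worst starting state on specially arranged point sets. When the number of components is correct, their bound is at most polynomial in the number of points. They later proved that posterior sampling for a related Gaussian mixture is NP-hard on worst-case data (Tosh & Dasgupta, 2019).

Neither result disturbs the usual practice, which is to trust the model, start from a good estimate, and let the chain explore. Kumar, Sarkar, Tian, and Zhu (2026) recently justified a version of this practice. For data drawn from the model with $k=o(d)$ components in $\mathbb R^d$, they sample the posterior efficiently once the number of points exceeds a polynomial in $d$, $k$, the noise level, and the reciprocal of the smallest weight. Is posterior sampling easy whenever the model is correct and the data are easy to cluster?

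In this paper, we show that it is not. Dirichlet weights produce clusters of many sizes. At one critical size, a cluster is too small to be detected, yet large enough to hold together once it has formed. A typical posterior sample contains such a cluster, an independent sample does not contain the same one, and the standard samplers cannot dissolve it. Slightly larger clusters can be detected in principle, but finding them can be as hard as finding a planted clique. Both obstructions persist when a spectral algorithm clusters all but a vanishing fraction of the points without error.

The closest precedent for the first obstruction is a non-rigorous prediction from statistical physics. For equal weights, Lesieur et al. (2016) found a window, of width a factor of two in the sample size, in which message passing has a stable fixed point near an undetectable truth. Erba et al. (2023) predicted a similar frozen phase for dense submatrices. Banks et al. (2018) bounded the detection threshold rigorously, and Even, Giraud, and Verzelen (2024; 2025) proved lower bounds for low-degree clustering algorithms. These clustering results concern regimes where the clusters cannot be found efficiently.

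Our proof of freezing uses planting (Achlioptas & Coja-Oghlan, 2008) and an overlap gap (see Gamarnik, Jagannath, & Sen, 2021). The main additional task is to isolate a critical cluster from the much larger clusters around it, with exponentially small failure probability.

### 1.1. High-Level Overview

We use the model of Tosh and Dasgupta (2014), with prior mean zero:

$$
\begin{aligned}
(w_1,\dots,w_k)&\sim\text{Dirichlet}(\alpha,\dots,\alpha), & \mu_1,\dots,\mu_k&\sim\mathcal N(0,\sigma_0^2I_d),\\
z_i&\sim\text{Categorical}(w), & x_i&\sim\mathcal N(\mu_{z_i},\sigma^2I_d),\quad i\le n.
\end{aligned}\tag{1}
$$

The data are drawn from (1), and the sampler knows $k,\alpha,\sigma,\sigma_0$. Put

$$r^2=d\sigma_0^2/\sigma^2,\qquad m=d/r^4 .$$

The means are about $\sqrt2\,r$ standard deviations apart. Up to a logarithm, $m$ is the number of points a cluster needs in order to be detectable. We fix $\alpha,\beta>0$ and let $k\to\infty$ with

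$$\log^3k\le r^2\le\sqrt d,\qquad n=k^{1+\beta+o(1)}\,m. \tag{2}$$

The components are thus well separated, and the average cluster has about $k^\beta m$ points. The upper bound on $r^2$ says that $m\ge1$. Slightly above that bound, thresholding inner products reveals the whole clustering.

**Theorem 5.1 (informal).** *Let $\beta<1/\alpha$. Start a Gibbs or split–merge sampler at the generating clustering, or at an exact posterior sample. With high probability it keeps one of its clusters nearly intact for $\exp(\Omega(m\log^2k))$ steps, although an independent posterior sample scatters the points of that cluster.*

The run therefore reports co-clustering probabilities near one for pairs whose posterior co-clustering probability is near zero. Moreover, from *every* start and after *any* burn-in, two states less than this many steps apart are far from a pair of independent posterior samples. The time bound is always superpolynomial in $n$, and it is $\exp(n^{1-o(1)})$ when $k=n^{o(1)}$.

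Our other two results concern arbitrary algorithms. For these we also assume

$$r^2\ge k^2,\qquad d\le k^{O(1)}. \tag{3}$$

**Theorem 6.1 (informal).** *Let $\beta<1/\alpha$, and let $m$ lie between $\log^2k$ and a small power of $k$. Under the planted clique conjecture, every polynomial-time sampler has total variation error $1-o(1)$.*

**Theorem 6.4 (informal).** *If $\beta>1$, a polynomial-time algorithm exactly recovers clusters covering all but $o(n)$ points. If $\beta>\max(1,1/\alpha)$, it samples the posterior with error $o(1)$.*

For $\alpha\le1$ and $\log^2k\le m\le k^{o(1)}$, these results place the threshold for efficient posterior sampling at $n=k^{1+1/\alpha+o(1)}m$. Clustering almost all the points needs only $k^{2+o(1)}m$. With $\alpha=1/2$, for example, the two sample sizes are $k^3m$ and $k^2m$. Taking $\alpha$ small makes sampling hard at sample sizes above any prescribed polynomial in $d$ and $k$. So, under the conjecture, some dependence on the smallest weight, as in Kumar et al. (2026), is unavoidable.

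We leave open hardness for large $m$, the range $1/\alpha<\beta<1$ when $\alpha>1$, and the range $\beta\le0$. We also do not prove unconditionally that a *single* state of the chain is far from the posterior for every start. The every-start statement concerns pairs of states.

## 2. Preliminaries

All limits are taken as $k\to\infty$, and "w.h.p." means with probability $1-o(1)$. We write $\|\cdot\|_{TV}$ for total variation distance, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. We use three known results.

**Theorem 2.1** (see Boucheron et al., 2013, Example 2.12). *For independent standard normals $g_i$ and real numbers $a_i$,*

$$\Pr\Big(\Big|\sum_ia_i(g_i^2-1)\Big|>2\|a\|_2\sqrt t+2\|a\|_\infty t\Big)\le2e^{-t}.$$

**Theorem 2.2** (Koltchinskii & Lounici, 2017). *Let $\hat\Sigma$ be the empirical second moment matrix of $d'$ independent $\mathcal N(0,\Sigma)$ vectors, and let $R=\operatorname{tr}\Sigma/\|\Sigma\|$. There is an absolute constant $C$ such that for $t\ge1$, with probability at least $1-e^{-t}$,*

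$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\max\big(\sqrt{R/d'},\ R/d',\ \sqrt{t/d'},\ t/d'\big).$$

A *GOE matrix* is a symmetric matrix with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it.

**Theorem 2.3** (Jiang & Li, 2015; Bubeck et al., 2016). *Let $X$ be an $N\times d$ standard Gaussian matrix and $Z$ an $N\times N$ GOE matrix. If $N^3/d\to0$, the total variation distance between $XX^\top$ and $dI+\sqrt d\,Z$ tends to zero.*

The following standard hypothesis, whose study goes back to Jerrum (1992), is used only in Theorem 6.1.

**Conjecture 2.4 (planted clique).** *Fix $\theta<1/2$. Plant a clique on $K\le N^\theta$ uniformly random vertices of $G(N,1/2)$. Every randomized polynomial-time algorithm finds it with probability $o(1)$.*

In computational statements the model parameters are efficiently computable from $k$. As is customary, we ignore the rounding of real numbers (see Ma & Wu, 2015).

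## 3. Mixture Models and Gibbs Sampling

### 3.1. Generative Model

Rescale so that $\sigma=1$, and put $\rho=\sigma_0^2=r^2/d$. Then $d\rho^2=1/m$ and $\rho m=1/r^2$. Let $\Omega$ be the set of partitions of $\{1,\dots,n\}$ into at most $k$ clusters. Let $\mathbb C^*\in\Omega$ be the generating clustering, and $\pi$ its conditional law given $x$. Working on $\Omega$ removes label switching.

Let $B_{ij}=\mathbf 1\{z_i=z_j\}$. We use two consequences of (1) throughout.

- Given $\mathbb C^*$, the $d$ columns of the $n\times d$ data matrix are independent $\mathcal N(0,I+\rho B)$ vectors.
- If $\mathbb C$ has law $\pi$ given $x$, then $(x,\mathbb C)$ has the same law as $(x,\mathbb C^*)$. We call this the *planting identity*.

From here to the end of Section 5, assume (2) and $\beta<1/\alpha$, and set

$$L=(1-\alpha\beta)\log k,\qquad M=3mL,\qquad h=\lceil m\log^2k\rceil .$$

Here $M$ is the critical size, and about $e^L$ clusters are that small. Note that $M\to\infty$, $M=o(h)$, $ML=\Theta(h)$, $\rho h=o(1)$, and $d\ge m\log^6k$.

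Let $j_*$ minimize $|nw_j-M|$, and call $S=\{i:z_i=j_*\}$ the *critical cluster*. Let $J=\{j:nw_j\le m\}$ and $w_J=\sum_{j\in J}w_j$.

**Lemma 3.1.** *W.h.p. the following hold.*

1. *$|S|=(1+o(1))M$.*
2. *$j_*\notin J$ and $w_{j_*}\le e^{-(1-o(1))L}w_J$.*
3. *The largest cluster with a label in $J$ has $o(M)$ points.*
4. *At most $Me^{(1+o(1))L}$ points lie in clusters of size less than $2h$.*

Proofs not given in the text are in the Appendix.

### 3.2. Local Chains

Fix an integer $b\ge2$. A transition from $\mathbb C$ to $\mathbb C'$ is a *local move* if at least one of the following holds:

- the two clusterings agree after at most $m$ points are deleted;
- each has at most $b$ clusters that are not clusters of the other.

A Markov chain $P$ on $\Omega$, which may depend arbitrarily on $x$, is *local* if it preserves $\pi$ and a step from stationarity is a local move except with probability at most $\exp(-m\log^2k)$, averaged over $x$. We require neither reversibility nor efficient steps.

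The collapsed Gibbs sampler moves one point at a time, so it is local. So is every split–merge sampler, whatever its proposal. So is the ideal block sampler that pools $b$ components and reassigns their points from the exact conditional posterior. The naïve Gibbs sampler, which alternately redraws $(w,\mu)$ and all of $z$, is covered too.

**Lemma 3.2.** *The naïve Gibbs sampler is local.*

## 4. Mixtures of Gaussians

Given a set of $d'$ coordinates, put $m'=md/d'$. For $i\ne j$, define

$$y_{ij}=\frac{\langle x_i,x_j\rangle}{\rho d'},\qquad e_{ij}=y_{ij}-B_{ij},$$

where the inner product uses only those coordinates. Write $y(A)$ for the sum of $y_{ij}$ over ordered pairs of distinct points of $A$. For disjoint $A$ and $D$, write $y(A,D)$ for the sum over $A\times D$. Define $e(A)$ and $e(A,D)$ likewise.

Let $p_{\mathbb C}(A)$ count the ordered pairs of distinct points of $A$ that share a cluster of $\mathbb C$. Then $y(A)=p_{\mathbb C^*}(A)+e(A)$. The next two lemmas do not need $\beta<1/\alpha$.

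**Lemma 4.1.** *Condition on any value of $\mathbb C^*$, and let $t=o(d')$. For fixed sets, each of the following holds with probability at least $1-2e^{-t}$.*

*(a) If $\rho|A|=o(1)$, then $|e(A)|\le(2+o(1))|A|\sqrt{m't}$.*

*(b) If $A,D$ are disjoint and $\rho|A\cup D|=o(1)$, then $|e(A,D)|\le(1+o(1))\sqrt{2|A||D|m't}$.*

*(c) If $|Q_i|\le u$ for all $i\in A$, then*

$$\Big|\sum_{i\in A}e(\{i\},Q_i\setminus\{i\})\Big|\le3\sqrt{(1+\rho|A|)(1+\rho u)\,|A|\,u\,m't}.$$

Two clusterings with similar pair counts have similar clusters.

**Lemma 4.2.** *Let $\zeta\le1/2$, and suppose $|p_{\mathbb C}(A)-p_{\mathbb C'}(A)|\le\zeta u^2$ for all $A\subset W$ with $|A|\le2u$. Let $D\subset W$ consist of $u$ points of a cluster $G\in\mathbb C$. Then some $G'\in\mathbb C'$ satisfies $|D\setminus G'|\le\zeta u$ and $|(G'\cap W)\setminus G|\le\zeta u$.*

A union bound over all $n$ points is too wasteful for a cluster of size $M$. The next lemma sets aside the points of large clusters, using the data alone. Reserve two disjoint groups of $d_0=\lceil d/\sqrt{\log k}\rceil$ coordinates.

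**Lemma 4.3.** *For $\ell\in\{h,8h\}$ there is a set of points $U_\ell$, determined by the reserved coordinates, with the following property. For each fixed $\eta>0$, conditionally on any value of $\mathbb C^*$, with probability $1-e^{-\omega(ML)}$:*

- *fewer than $\eta M$ points in clusters of size at most $\ell/4$ lie outside $U_\ell$;*
- *fewer than $\eta M$ points in clusters of size at least $2\ell$ lie inside $U_\ell$.*

If two clusterings $\mathbb C,\mathbb C'$ both satisfy these two conclusions, then splitting points according to membership in $U_\ell$ gives

$$\Big|G\cap\bigcup\{G'\in\mathbb C':|G'|\ge2\ell\}\Big|<2\eta M\quad\text{for all }G\in\mathbb C\text{ with }|G|\le\ell/4. \tag{4}$$

Write $U=U_h$. Lemmas 3.1 and 4.3 imply that, w.h.p.,

$$|U|\le Me^{1.01L}. \tag{5}$$

## 5. Mixing Rates

**Theorem 5.1.** *Assume (2) with $\beta<1/\alpha$, and fix $\epsilon\in(0,1)$. There is $c=c(\alpha,\beta,b,\epsilon)>0$ such that the following holds for every local chain $P$, with $T=\exp(cm\log^2k)$. There is a set $\mathcal G(x)\subset\Omega$ such that w.h.p. $\mathbb C^*\in\mathcal G$ and $\pi(\mathcal G)=1-o(1)$. Each $\mathbb C\in\mathcal G$ has a cluster $G$ of size $(1+o(1))M$ with two properties.*

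*(a) Started at $\mathbb C$, with probability $1-o(1)$, every state of $P$ up to time $T$ has a cluster $G'$ with $|G\triangle G'|\le\epsilon|G|$.*

*(b) Under $\pi$, the probability that some cluster contains at least $\epsilon|G|$ points of $G$ is $o(1)$.*

*The $o(1)$ terms are uniform over $\mathcal G$.*

**Corollary 5.2.** *W.h.p. over $x$, the following hold.*

1. *$\|P^s(\mathbb C,\cdot)-\pi\|_{TV}=1-o(1)$ for all $\mathbb C\in\mathcal G$ and $s\le T$.*
2. *For every initial distribution and all times $s\le s'\le s+T$, the joint law of the states at times $s$ and $s'$ is at distance $1-o(1)$ from $\pi\otimes\pi$.*

*Proof.* Take $\epsilon=1/3$. For $\mathbb C\in\mathcal G$, let $\mathcal B(\mathbb C)$ be the set of clusterings with a cluster $G'$ as in (a). By (b), $\pi(\mathcal B(\mathbb C))=o(1)$, which gives the first claim. The event $\{\mathbb C\in\mathcal G,\ \mathbb C'\notin\mathcal B(\mathbb C)\}$ has probability $1-o(1)$ under $\pi\otimes\pi$. By (a) and the Markov property, it has probability $o(1)$ for the two states of the chain. ∎

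To prove the theorem, we establish (a) and (b) for the critical cluster $S$ of $\mathbb C^*$. In this section $y$ uses the unreserved coordinates, so $m'=(1+o(1))m$.

### 5.1. The Critical Cluster Is Frozen

Fix $\delta=\min(\epsilon/5,\,0.001)$ and $\eta=\delta/100$, and let $a=\lceil\delta M\rceil$. Call a clustering $\mathbb C$ *regular* for $x$ if the following hold.

- **(R1)** $\mathbb C$ satisfies the two conclusions of Lemma 4.3 for $\ell=h$ and $\ell=8h$.
- **(R2)** $|y(A)-p_{\mathbb C}(A)|\le\eta M^2$ whenever $|A|\le4M$ and $A$ lies in a union of at most $b$ clusters of $\mathbb C$, each of size less than $16h$.
- **(R3)** $y(A,D)\le0.8\,aM$ whenever $D$ consists of $\lceil0.9M\rceil$ points of a cluster $G\in\mathbb C$ with $|G|\le2M$, and $A$ consists of $a$ points of $U\setminus G$.

**Lemma 5.3.** *For some constant $c_1>0$, the probability that (5) holds and $\mathbb C^*$ is not regular is at most $e^{-c_1ML}$.*

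*Proof.* Condition on $\mathbb C^*$. Lemma 4.3 handles (R1).

The number of sets in (R2) is at most $k^b(4ebh/M)^{4M}=e^{o(ML)}$. Apply Lemma 4.1(a) to each with $t=\eta^2ML/25$. Since $mL=M/3$, the resulting bound is $(8+o(1))\eta M^2/(5\sqrt3)<\eta M^2$.

For (R3), condition also on the reserved coordinates. This fixes $U$ and does not change the law of $y$. Under (5), the number of pairs $(A,D)$ is at most

$$k\,2^{2M}\binom{|U|}{a}\le e^{(1.01+o(1))aL}.$$

Each has $y(A,D)=e(A,D)$. Lemma 4.1(b) with $t=1.02\,aL$ bounds this by

$$(1+o(1))\sqrt{2\cdot0.9\cdot1.02/3}\;aM<0.8\,aM.$$

In both cases the union bound leaves a failure probability of $e^{-\Omega(ML)}$. ∎

The next lemma is the overlap gap: critical clusters of regular clusterings that mostly agree must almost entirely agree.

**Lemma 5.4.** *Let $\mathbb C,\mathbb C'$ be regular. If $G\in\mathbb C$ and $G'\in\mathbb C'$ have size at most $2M$ and $|G\cap G'|\ge0.9M$, then $|G\triangle G'|\le4\delta M$.*

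*Proof.* Choose $D\subset G\cap G'$ with $\lceil0.9M\rceil$ points. Suppose $(G'\setminus G)\cap U$ contains a set $A$ of $a$ points. The sets $A$, $D$, and $A\cup D$ lie in $G'$, so (R2) for $\mathbb C'$ gives

$$y(A,D)=\tfrac12\big(y(A\cup D)-y(A)-y(D)\big)\ge0.9\,aM-1.5\,\eta M^2>0.8\,aM.$$

This contradicts (R3) for $\mathbb C$. Together with (R1), it follows that $|G'\setminus G|<a+\eta M\le2\delta M$. The same argument bounds $|G\setminus G'|$. ∎

A local move between regular clusterings cannot jump across this gap, even if it rearranges entire clusters.

**Lemma 5.5.** *Let $\mathbb C,\mathbb C'$ be regular and differ by a local move. If $G\in\mathbb C$ and $0.9M\le|G|\le1.1M$, then some $G'\in\mathbb C'$ has $|G\triangle G'|\le12\eta M$.*

Now run the chain from $\mathbb C_0=\mathbb C^*$. By the planting identity, every pair $(x,\mathbb C_s)$ has the law of $(x,\mathbb C^*)$. Choose $c<1$ so small that $Te^{-c_1ML}\to0$. By (5), Lemma 5.3, and a union bound, w.h.p. all states up to time $T$ are regular and all moves are local.

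We claim that each $\mathbb C_s$ then has a cluster $S_s$ with $|S_s\triangle S|\le4\delta M$. For $s=0$, take $S_0=S$. Given $S_s$, Lemma 5.5 supplies $S_{s+1}\in\mathbb C_{s+1}$ with

$$|S_{s+1}\triangle S|\le(4\delta+12\eta)M<0.01M.$$

Lemma 5.4, applied to $\mathbb C_0$ and $\mathbb C_{s+1}$, improves this to $4\delta M$. This proves the claim, and $4\delta M\le\epsilon|S|$ for large $k$.

### 5.2. The Critical Cluster Is Undetectable

Form $\tilde z$ from $z$ by giving each point of $S$ an independent label $j\in J$ with probability $w_j/w_J$. Let $V=\{i:\tilde z_i\in J\}$. This set consists of $S$ and the clusters labelled by $J$. We first show that $S$ cannot be guessed, even with exponentially many attempts.

**Lemma 5.6.** *Fix $\zeta>0$. Let $\mathcal L$ be a list of at most $e^{(1/4-\zeta)ML}$ sets, computed from $(x,w,\tilde z)$ and independent randomness. Then $\Pr(S\in\mathcal L)\to0$.*

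*Proof.* We work on the event of Lemma 3.1. Let $\tilde\Pr$ be the law under which $(w,z,\tilde z)$ is unchanged but $x$ is generated from $\tilde z$. Under $\tilde\Pr$, given $(x,w,\tilde z)$, each point of $V$ belongs to $S$ independently with probability

$$q=\frac{w_{j_*}}{w_{j_*}+w_J}\le e^{-(1-o(1))L}.$$

So any one set of size $(1+o(1))M$ equals $S$ with probability at most $e^{-(1-o(1))ML}$.

Let $\tilde B$ be the co-membership matrix of $\tilde z$, and let $\tilde\Sigma=I+\rho\tilde B\succeq I$. Let $\theta_i$ be the eigenvalues of $\rho\,\tilde\Sigma^{-1/2}(B-\tilde B)\tilde\Sigma^{-1/2}$. By parts 1 and 3 of Lemma 3.1,

$$\sum_i\theta_i^2\le\rho^2\|B-\tilde B\|_F^2\le\rho^2\big(|S|^2+2|S|\cdot o(M)\big)=(1+o(1))\rho^2M^2=o(1).$$

Under the true law, given $(w,z,\tilde z)$, the log-likelihood ratio against $\tilde\Pr$ has the form

$$\frac12\sum_{l=1}^d\sum_i\big(\theta_ig_{li}^2-\log(1+\theta_i)\big),$$

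with independent standard normals $g_{li}$. Its mean is at most $(1+o(1))d\rho^2M^2/4=(3/4+o(1))ML$, and its variance is $O(ML)$. It is therefore w.h.p. at most $(3/4+\zeta/2)ML$. Changing measure,

$$\Pr(S\in\mathcal L)\le o(1)+e^{(3/4+\zeta/2)ML}\,e^{(1/4-\zeta)ML}\,e^{-(1-o(1))ML}=o(1).\qquad∎$$

Next we show that knowing a small part of $S$ would lead to a list this short. Call $A\subset V$ *dense* if $\big||A|-M\big|\le\xi M$ and $y(A)\ge(1-\xi)M^2$. By Lemmas 3.1 and 4.1(a), we may choose $\xi\to0$ so slowly that $S$ is dense w.h.p.

**Lemma 5.7.** *Fix $\epsilon'\in(0,1)$. W.h.p., at most $N_0=e^{(1/4-\epsilon'/7)ML}$ dense sets meet $S$ in $\epsilon'M$ or more points.*

*Proof.* Condition on $(w,z)$ as in Lemma 3.1, so that $|V|\le Me^{(1+o(1))L}$. Consider sets $A\subset V$ of the required size with $|A\cap S|=uM$, where $\epsilon'\le u\le1+o(1)$. There are at most $e^{(1-u+o(1))ML}$ of them.

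By part 3 of Lemma 3.1, each has $p_{\mathbb C^*}(A)\le(u^2+o(1))M^2$. To be dense it needs $e(A)\ge(1-u^2-o(1))M^2$. By Lemma 4.1(a), this has probability at most $\exp\big(-(\tfrac34(1-u^2)^2-o(1))ML\big)$. Since $2u-u^3<1.1$ for $u\ge0$,

$$1-u-\tfrac34(1-u^2)^2=\tfrac14-u\big(1-\tfrac34(2u-u^3)\big)\le\tfrac14-\tfrac u6 .$$

Sum over the $O(M)$ values of $u$ and apply Markov's inequality. ∎

Let $\epsilon'=\epsilon/2$, and draw $\mathbb C'$ from $\pi$, independently of everything else given $x$. We build a list. For each cluster of $\mathbb C'$ of size less than $2h$, take each of its subsets of size $\lceil\epsilon'M\rceil$. If that subset lies in at most $N_0$ dense sets, add those dense sets to the list. The length of the list is at most

$$k\binom{2h}{\lceil\epsilon'M\rceil}N_0=e^{o(ML)}N_0\le e^{(1/4-\epsilon'/8)ML}.$$

Suppose $S$ is dense and the conclusion of Lemma 5.7 holds. If a cluster of $\mathbb C'$ of size less than $2h$ contains $\epsilon'M$ points of $S$, then $S$ is on the list. By Lemma 5.6, this has probability $o(1)$.

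For larger clusters, use Lemma 4.3 with $\eta=\epsilon'/2$. By the planting identity, both $\mathbb C^*$ and $\mathbb C'$ satisfy its conclusions w.h.p. By (4), no cluster of $\mathbb C'$ of size at least $2h$ then contains $\epsilon'M$ points of $S$.

*Proof of Theorem 5.1.* We have shown that for $(\mathbb C,G)=(\mathbb C^*,S)$, the failure probabilities in (a) and (b) have expectation $o(1)$. By Markov's inequality, there is a deterministic sequence tending to zero that w.h.p. bounds both of them, and also bounds $\big||S|/M-1\big|$. Let $\mathcal G(x)$ be the set of clusterings with a cluster that satisfies these three bounds. Then $\mathbb E\,\pi(\mathcal G)=\Pr(\mathbb C^*\in\mathcal G)=1-o(1)$. ∎

## 6. Arbitrary Samplers

Throughout this section we assume (2) and (3), so $d\ge k^4$ and $\log n=O(\log k)$. The *error* of a sampler is the total variation distance between $\pi$ and the law of its output given $x$, averaged over $x$.

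### 6.1. Below the Threshold

**Theorem 6.1.** *Suppose $\log^2k\le m=k^{\gamma+o(1)}$, where $\gamma\ge0$ and $\alpha\beta+(2+\alpha)\gamma<1$. Under Conjecture 2.4, every polynomial-time sampler has error $1-o(1)$.*

The hypothesis says that $2\gamma<1-\alpha(\beta+\gamma)$. We can therefore choose $\gamma'\in(\gamma,\gamma+\beta)$ and $\nu$ with $2\gamma'<\nu<1-\alpha(\beta+\gamma)$. Put $K=\lceil k^{\gamma'}\rceil$ and $N=\lceil k^\nu\rceil$. Conjecture 2.4 applies to these sizes.

**Lemma 6.2.** *W.h.p., $\mathbb C^*$ has a cluster of size exactly $K$ and at least $N$ singletons.*

**Lemma 6.3.** *There is a randomized polynomial-time map from graphs on $N$ vertices to sequences of $N$ points in $\mathbb R^d$ with the following property. If the clique is planted on $S$, the output is within total variation $o(1)$ of the law of $N$ points from (1), given that $S$ is a cluster and the other points are singletons.*

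The map in Lemma 6.3 combines two known devices: rejection kernels (Ma & Wu, 2015; Brennan et al., 2018) and inversion of the Wishart approximation (Brennan & Bresler, 2019). Surrounding a hard instance with self-generated clusters follows Kothari et al. (2023). Lemma 6.2 lets us do this without changing the prior.

*Proof of Theorem 6.1.* We are given a graph with a planted clique $S$. Draw a clustering from the prior. Choose uniformly one of its clusters of size $K$ and $N-K$ of its singletons, and let $\mathcal I$ be their union. Given $\mathcal I$ and the clustering outside $\mathcal I$, the chosen cluster is a uniform $K$-subset of $\mathcal I$, by exchangeability. We may therefore identify $\mathcal I$ with the vertex set and replace that cluster by $S$, with the rest of $\mathcal I$ as singletons. The resulting clustering $\mathbb C^*$ has the same law.

Generate the points outside $\mathcal I$ from the model, and those inside $\mathcal I$ by Lemma 6.3. This does not require knowing $S$. The pair $(x,\mathbb C^*)$ is within total variation $o(1)$ of its law under (1).

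Compute $y$ from all coordinates. Lemma 4.1(a) with $t=K\log^2k$ and a union bound show that, w.h.p.,

$$|y(A)-p_{\mathbb C^*}(A)|\le5K\sqrt{mK}\log k=o(K^2)\quad\text{for all }|A|\le2K.$$

By the planting identity, the same holds for an exact posterior sample. By Lemma 4.2, that sample w.h.p. has a cluster $G$ with $|G\triangle S|=o(K)$. If a sampler has error at most $1-\epsilon$, couple it to an exact sample given $x$. Its output then has such a cluster with probability at least $\epsilon-o(1)$.

W.h.p. every vertex outside $S$ has fewer than $0.6K$ neighbours in $S$, and $S$ is the only $K$-clique. Then $S$ is exactly the set of vertices with at least $0.8K$ neighbours in $G\cap\mathcal I$. Trying each output cluster finds the clique with probability at least $\epsilon-o(1)$. Conjecture 2.4 therefore forbids error at most $1-\epsilon$ for infinitely many $k$. ∎

### 6.2. Above the Threshold

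**Theorem 6.4.** *Fix $\epsilon>0$. There is a polynomial-time algorithm that w.h.p. outputs a collection of clusters of $\mathbb C^*$ covering all but $k^{2+\epsilon}m$ points. If $\beta>\max(1,1/\alpha)+\epsilon$, it w.h.p. outputs $\mathbb C^*$, and is then a sampler with error $o(1)$.*

The algorithm uses low-rank approximation with sample splitting (McSherry, 2001) and peeling (Ailon et al., 2013). Compute $y$ from the first $d'=\lfloor d/2\rfloor$ coordinates and $y'$ from the rest. On the first half, also put $y_{ii}=(\|x_i\|^2-d')/(\rho d')$, so that $y$ has conditional mean $B$.

**Algorithm 1.** Start with $W=\{1,\dots,n\}$ and $k'=k$. While $k'\ge1$ and $|W|\ge k'^2k^\epsilon m$:

1. Let $\hat B$ be a best rank-$k'$ approximation to $y$ restricted to $W\times W$.
2. The *candidates* are those sets $Q_i=\{j\in W:\hat B_{ij}\ge1/2\}$ with $|Q_i|\ge|W|/(4k')$.
3. For a candidate $Q$, give each $j\in W$ the *score* $y'(\{j\},Q\setminus\{j\})/|Q|$. Accept $Q$ if some score exceeds $0.8$. If no candidate is accepted, halt.
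4. For one accepted candidate, output the points with score above $1/2$ as a cluster. Remove them from $W$ and decrease $k'$ by one.

**Lemma 6.5.** *W.h.p. the following holds for every set of $k'\ge1$ labels whose points form a set $W$ with $|W|\ge k'^2k^\epsilon m$. Some candidate is accepted, and every accepted candidate yields a cluster of $\mathbb C^*$.*

**Lemma 6.6.** *If $\beta>\max(1,1/\alpha)+\epsilon$, then w.h.p. every set of $k'\ge1$ labels has at least $k'^2k^\epsilon m$ points.*

*Proof of Theorem 6.4.* By Lemma 6.5, the algorithm outputs only true clusters, and it stops only when the loop condition fails. This gives the first claim. In the setting of Lemma 6.6, it continues until $k'=0$. Its output $\hat{\mathbb C}$ then satisfies $\mathbb E\,\pi(\hat{\mathbb C})=\Pr(\hat{\mathbb C}=\mathbb C^*)=1-o(1)$. ∎

In this last regime the posterior is almost a point mass. Hence, for $\alpha\le1$, the constant $1/\alpha$ in Theorem 5.1 cannot be increased.

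## Appendix

We write $n_j$ for the number of points with label $j$.

### A. Proofs from Section 3

**Proof of Lemma 3.1.** Write $w_j=g_j/\sum_lg_l$ with independent Gamma$(\alpha,1)$ variables $g_j$, and let $v_j=ng_j/(k\alpha)$. W.h.p. $nw_j=(1+o(1))v_j$ for all $j$ simultaneously.

Recall that $\Pr(g_j\le s)\sim s^\alpha/\Gamma(\alpha+1)$ as $s\to0$. Fix $\zeta>0$ and let $u=mk^{o(1)}$. The number of $j$ with $v_j\le u$ and the number with $v_j\in[u,(1+\zeta)u]$ are binomial with means $k^{1-\alpha\beta+o(1)}$. Both are therefore $e^{(1+o(1))L}$ w.h.p.

Taking $u=M$ and $\zeta$ arbitrarily small gives $nw_{j_*}=(1+o(1))M$. Part 1 follows by Chebyshev's inequality. The interval $[m/4,m/2]$ gives $nw_J\ge me^{(1-o(1))L}$, and hence part 2.

For $j\in J$ and fixed $\zeta>0$,

$$\Pr(n_j\ge\zeta M\mid w)\le\Big(\frac{em}{\zeta M}\Big)^{\zeta M}\le\Big(\frac e{3\zeta L}\Big)^{3\zeta L}=k^{-\omega(1)}.$$

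This gives part 3. Finally, only $e^{(1+o(1))L}$ labels have $nw_j\le8h$. By the Chernoff bound, all other labels have $n_j\ge2h$, except with probability at most $ke^{-2h}$. Since $h/M=e^{o(L)}$, part 4 follows. ∎

**Proof of Lemma 3.2.** Consider a stationary step $z\to(w,\mu)\to z'$. The tuple $(x,z,w,\mu)$ has law (1). Given $(w,\mu)$, the triples $(z_i,x_i,z_i')$ are independent.

Except with probability $k^2e^{-d/16}$, all pairs of means satisfy $\|\mu_j-\mu_l\|^2\ge r^2$. On this event, writing $\phi_j$ for the density of component $j$,

$$\Pr(z_i'\ne z_i\mid w,\mu)=\sum_{j\ne l}\int\frac{w_j\phi_j\,w_l\phi_l}{\sum_sw_s\phi_s}\le\sum_{j\ne l}\sqrt{w_jw_l}\int\sqrt{\phi_j\phi_l}\le ke^{-r^2/8}.$$

More than $m$ labels then change with probability at most $(enke^{-r^2/8}/m)^m\le e^{-mr^2/9}$. By (2), both failure probabilities are $\exp(-\omega(m\log^2k))$. ∎

### B. Proofs from Sections 4 and 5

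**Proof of Lemma 4.1.** Each sum has the form $\sum_{i,j}H_{ij}e_{ij}$ for a zero–one matrix $H$ with zero diagonal. Let $\Sigma=I+\rho B$ and $F=\Sigma^{1/2}\frac{H+H^\top}2\Sigma^{1/2}$. The sum is distributed as

$$\frac1{\rho d'}\sum_{l=1}^{d'}\big(g_l^\top Fg_l-\operatorname{tr}F\big),$$

with independent standard Gaussian vectors $g_l$. Diagonalize $F$ and apply Theorem 2.1. With probability at least $1-2e^{-t}$, the sum has absolute value at most

$$2\|F\|_F\sqrt{m't}\,\big(1+\sqrt{t/d'}\big).$$

A principal submatrix of $\Sigma$ on $u$ indices has norm at most $1+\rho u$. Hence $\|F\|_F\le(1+o(1))|A|$ in (a), and $\|F\|_F\le(1+o(1))\sqrt{|A||D|/2}$ in (b). In (c), $H$ has at most $|A|$ nonzero rows, each with at most $u$ ones. Therefore

$$\|F\|_F^2\le\operatorname{tr}(H^\top\Sigma H\Sigma)\le(1+\rho|A|)\operatorname{tr}(H\Sigma H^\top)\le(1+\rho|A|)(1+\rho u)|A|u.\qquad∎$$

**Proof of Lemma 4.2.** Since $p_{\mathbb C}(D)=u^2-u$, we have $\sum_{G'\in\mathbb C'}|D\cap G'|^2\ge(1-\zeta)u^2$. Some $G'$ therefore contains at least $(1-\zeta)u$ points of $D$.

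Let $F\subset(G'\cap W)\setminus G$ have at most $u$ points, and put $A=(D\cap G')\cup F$. All pairs in $A$ share a cluster of $\mathbb C'$, while no pair between $F$ and $D$ shares a cluster of $\mathbb C$. Thus

$$\zeta u^2\ge p_{\mathbb C'}(A)-p_{\mathbb C}(A)\ge2(1-\zeta)u|F|\ge u|F|.$$

Every such $F$ has at most $\zeta u<u$ points, so the same holds for $(G'\cap W)\setminus G$ itself. ∎

**Proof of Lemma 4.3.** Both reserved groups have $m'\le m\sqrt{\log k}$.

Using the first group, choose by a fixed rule a clustering $\hat{\mathbb C}\in\Omega$ with $|y(A)-p_{\hat{\mathbb C}}(A)|\le\ell^2/5$ for all $|A|\le4\ell$. If there is none, choose an arbitrary fixed clustering. From each cluster of $\hat{\mathbb C}$ with at least $\ell$ points, select the first $\ell$ and call them a *block*. Using the second group, let

$$U_\ell=\{i:\ y(\{i\},Q\setminus\{i\})<\ell/2\text{ for every block }Q\}.$$

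There are $e^{O(\ell\log k)}$ sets of size at most $4\ell$. Apply Lemma 4.1(a) to the first group with $t=\ell\log^{5/4}k=o(d_0)$. With probability $1-e^{-\omega(ML)}$, all these sets satisfy

$$|e(A)|\le9\ell\sqrt{m\ell\log^{7/4}k}=o(\ell^2).$$

On this event $\mathbb C^*$ is an admissible choice, so $\hat{\mathbb C}$ is admissible too. Apply Lemma 4.2 with $W=\{1,\dots,n\}$, $u=2\ell$, and $\zeta=0.1$. For each $G\in\mathbb C^*$ with $|G|\ge2\ell$, it gives a cluster of $\hat{\mathbb C}$ with at least $1.8\ell$ points, at most $0.2\ell$ of them outside $G$. So some block has at least $0.8\ell$ points in $G$.

Now condition on the first group. If $i$ lies in a cluster of size at most $\ell/4$, its statistic $y(\{i\},Q\setminus\{i\})$ has mean at most $\ell/4$ for every block. If $i$ lies in a cluster of size at least $2\ell$, the mean is at least $3\ell/4$ for some block. If either conclusion fails, there are thus a set $A$ of $a'=\lceil\eta M\rceil$ points and blocks $Q_i$ with

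$$\Big|\sum_{i\in A}e(\{i\},Q_i\setminus\{i\})\Big|\ge a'\ell/4 .$$

There are at most $(enk/a')^{a'}=e^{O(a'\log k)}$ choices of $A$ and the $Q_i$. Lemma 4.1(c) with $t=a'\log^{5/4}k$ bounds each sum by $4a'\sqrt{\ell m\log^{7/4}k}=o(a'\ell)$. The union bound leaves a failure probability of $e^{-\omega(ML)}$. ∎

**Proof of Lemma 5.5.** Suppose the clusterings agree after at most $m$ points are deleted. Let $G'$ be the cluster containing the undeleted points of $G$. Then $|G\triangle G'|\le m=o(M)$.

Otherwise at most $b$ clusters change on each side, and we may assume $G$ is one of them. The changed clusters of $\mathbb C$ and of $\mathbb C'$ have the same union. Let $W$ consist of the points of this union whose clusters have size less than $16h$ in both clusterings. By (R2),

$$|p_{\mathbb C}(A)-p_{\mathbb C'}(A)|\le2\eta M^2\quad\text{for all }A\subset W\text{ with }|A|\le4M.$$

Let $D\subset W$ consist of the points of $G$ whose cluster in $\mathbb C'$ has size less than $2h$. By (4) with $\ell=h$, we have $|G\setminus D|<2\eta M$. So $u=|D|$ lies in $[0.85M,\,1.1M]$, and Lemma 4.2 applies with $\zeta=3\eta$. It gives $G'\in\mathbb C'$ with

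$$|D\setminus G'|\le4\eta M,\qquad|(G'\cap W)\setminus G|\le4\eta M.$$

Since $G'$ meets $D$, it is a changed cluster of size less than $2h$. The points of $G'\setminus W$ therefore lie in clusters of $\mathbb C$ of size at least $16h$. By (4) with $\ell=8h$ and the two clusterings exchanged, there are fewer than $2\eta M$ of them. The four bounds add up to $12\eta M$. ∎

### C. Proofs from Section 6

**Proof of Lemma 6.2.** Let $c_u(\theta)=\Gamma(u+\theta)/(\Gamma(\theta)\,u!)$. For $q\in\{1,2\}$ and $u=o(n/k)$, the Dirichlet–multinomial formula gives

$$\Pr(n_1=\dots=n_q=u)=c_u(\alpha)^q\,\frac{c_{n-qu}((k-q)\alpha)}{c_n(k\alpha)}.$$

The last ratio equals

$$\frac{\Gamma(k\alpha)}{\Gamma((k-q)\alpha)}\cdot\frac{\Gamma(n+(k-q)\alpha)}{\Gamma(n+k\alpha)}\cdot\prod_{l=0}^{qu-1}\frac{n-l}{n-l-1+(k-q)\alpha}=(1+o(1))\Big(\frac{k\alpha}n\Big)^{q\alpha}.$$

By Chebyshev's inequality, the number of clusters of size $u$ is w.h.p. $(1+o(1))\,k\,c_u(\alpha)(k\alpha/n)^\alpha$, provided this quantity tends to infinity. Since $c_u(\alpha)=\Theta(u^{\alpha-1})$, it is at least $k^{1-\alpha(\beta+\gamma)-o(1)}/u$. This is $\omega(N)$ for $u=1$ and $\omega(1)$ for $u=K$. Both values of $u$ are $o(n/k)$, because $\gamma'<\beta+\gamma$. ∎

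**Proof of Lemma 6.3.** Let $\rho'=\rho/(1+\rho)$ and $\lambda=\rho'\sqrt d\le1/\log k$. Let $\phi$ be the standard normal density. Form a symmetric matrix $Z'$ with independent entries on and above the diagonal:

- on the diagonal, use $\mathcal N(0,2)$;
- at an edge, use $\mathcal N(\lambda,1)$;
- at a non-edge, use the density proportional to $(2\phi(s)-\phi(s-\lambda))_+$, sampled by rejection from $\phi$.

The function $2\phi(s)-\phi(s-\lambda)$ is negative only for $s>(\log2)/\lambda$, so its negative part has integral $e^{-\Omega(\log^2k)}$. A fair random bit is therefore mapped to within this distance of $\mathcal N(0,1)$. Let $B$ be the co-membership matrix of the cluster $S$ and $N-K$ singletons. Then $Z'$ is within $o(1)$ of $\lambda(B-I)+Z$, where $Z$ is a GOE matrix.

Put $\Sigma'=I+\rho'(B-I)$. In the model, the Gram matrix of the $N$ points is $(1+\rho)\Sigma'^{1/2}XX^\top\Sigma'^{1/2}$, with $X$ standard Gaussian. Since $N^3/d\to0$, Theorem 2.3 puts it within $o(1)$ of

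$$(1+\rho)\Big(dI+\sqrt d\,\big(\lambda(B-I)+\Sigma'^{1/2}Z\Sigma'^{1/2}\big)\Big).$$

The eigenvalues $s_i$ of $\Sigma'$ are $1+o(1)$. The law of $Z$ is orthogonally invariant. In the eigenbasis of $\Sigma'$, conjugation by $\Sigma'^{1/2}$ multiplies the variance of $Z_{ij}$ by $s_is_j$. The Kullback–Leibler divergence between $\Sigma'^{1/2}Z\Sigma'^{1/2}$ and $Z$ is thus

$$O\Big(\sum_{i,j}(s_is_j-1)^2\Big)=O\big(N\|\Sigma'-I\|_F^2\big)=O(N\rho^2K^2)=O(N^3/d)=o(1).$$

By Pinsker's inequality, $Y=(1+\rho)(dI+\sqrt d\,Z')$ is within $o(1)$ of the model's Gram matrix. In particular, it is w.h.p. positive semidefinite. Output the rows of $Y^{1/2}O$, where $O$ is a uniformly random $N\times d$ matrix with orthonormal rows. By rotation invariance, this is the model's conditional law of the points given their Gram matrix. ∎

**Proof of Lemma 6.5.** Condition on $z$ and fix a set of $k'$ labels. In this proof, write $N=|W|$, let $u$ be the largest cluster size in $W$, and let $C(i)$ be the true cluster of $i$. Restrict all matrices to $W$. Put $t=k'\log^2k$ and

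$$F=\|B\|_F^2=\sum_{i\in W}|C(i)|.$$

Then $F\ge N^2/k'$ and $F\ge u^2$, and so $F\ge Nu/\sqrt{k'}$.

Apply Theorem 2.2 to $\Sigma=I+\rho B$, which has norm $1+\rho u$ and trace at most $2N$. With probability at least $1-e^{-t}$,

$$\|y-B\|^2=O\Big(Nm+\frac{Nu}{r^2}+\frac{N^2}{r^4}+tm+\frac{u^2t}d\Big).$$

After multiplication by $k'/F$, the five terms are at most $k^{-\epsilon}$, $k^{-1/2}$, $k^{-2}$, $k^{-2\epsilon}\log^2k$, and $k^{-2}\log^2k$. Since $B$ has rank at most $k'$,

$$\|\hat B-B\|_F^2\le8k'\|y-B\|^2=o(F).$$

The points with $|C(i)|\ge N/(2k')$ contribute at least half of $F$. One of them therefore has squared row error $o(|C(i)|)$, and so $|Q_i\triangle C(i)|=o(|C(i)|)$. This $Q_i$ is a candidate.

Given $z$, the candidates are independent of $y'$. Apply Lemma 4.1(c) with $A=\{j\}$. Except with probability $2n^2e^{-t}$, the score of every $j$ for every candidate $Q$ differs from $|Q\cap C(j)|/|Q|$ by at most

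$$\frac1{|Q|}+O\Big(\sqrt{tm/|Q|+t/r^2}\Big)=o(1),$$

where we used $|Q|\ge k'k^\epsilon m/4$. The candidate $Q_i$ above is therefore accepted.

If any candidate is accepted, one true cluster makes up at least a $0.8-o(1)$ fraction of it. The points of that cluster score above $1/2$, and all other points score at most $0.2+o(1)$. The output is exactly that cluster.

Summed over all sets of labels, the failure probability is at most $\sum_{k'\ge1}k^{k'}(1+2n^2)e^{-k'\log^2k}=o(1)$. ∎

**Proof of Lemma 6.6.** Use the variables $g_j$ from the proof of Lemma 3.1. They satisfy $\Pr(g_j\le s)\le2s^\alpha$. Put $s_j=(j/(k\log k))^{1/\alpha}$. The $j$th smallest of them is at most $s_j$ with probability at most

$$\binom kj(2s_j^\alpha)^j\le(2e/\log k)^j,$$

and these bounds sum to $o(1)$.

With $\theta=\max(1,1/\alpha)$, we have $s_j\ge j/(k\log k)^\theta$. So w.h.p., for every $j$, the $j$th smallest of the numbers $nw_l$ is at least $jmk^{\beta-\theta-o(1)}\ge4jk^\epsilon m$. By the Chernoff bound, w.h.p. $n_l\ge nw_l/2$ for all $l$. Any $k'$ labels then have at least $\sum_{j\le k'}2jk^\epsilon m\ge k'^2k^\epsilon m$ points. ∎
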